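\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ft}{\mathfrak t}
\newcommand{\bH}{\bm H}
\newcommand{\bS}{\bm S}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\sw}{SWdim}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\loss}{loss}
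\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\leaf}{leaf}
\DeclareMathOperator{\sgn}{sgn}

\title{History independence and replicable learning\\ of partial concept classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner is \emph{history-independent} if its hypothesis depends only on the set of examples it has seen. Let $\sw(\cC)$ be the least number of hypothesis changes with which such a learner can stay consistent with data from $\cC$. We prove that this quantity characterizes list replicability: for every partial concept class with countable domain and label set,
\[ \LR(\cC)<\infty \iff \sw(\cC)<\infty . \]
This answers a question of Blondal, Hatami, Hatami, Lalov, and Tretiak. The theorem and its randomized counterpart give the following.
\begin{itemize}
\item A class is privately learnable if and only if some randomized history-independent learner makes $o(T)$ expected changes on $T$ batches of examples. The equivalence of private and online learning, recently refuted for partial and multiclass problems, thus holds once the online learner is required to be history-independent.
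\item The optimal number of changes is either $O(\sqrt T)$ or $\Theta(T)$. Large-margin half-spaces attain $\Theta(\sqrt T)$.
\item Global stability at a single error below $1/2$ implies list replicability at all errors, with one list size.
\item Some class has Littlestone dimension $1$ and list replicability number at most $2$ on every finite set, and is still not list replicable.
\end{itemize}
We use Ramsey's theorem to turn a stable learner into a bounded rank function on sets of distributions. The history-independent learner is then built by induction on rank, from canonical hitting sets of intersecting families.
\end{abstract}

\pagebreak
\tableofcontents

\section{Introduction}

Which learning problems have stable solutions? For total binary concept classes there is a single answer. Differential privacy, replicability with shared randomness, and list replicability can each be achieved exactly when the class is online learnable, that is, when its Littlestone dimension is finite~\cite{ABLMM,GKM,BGH,CMY}. Questions about random samples and output distributions thereby reduce to a combinatorial game.

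This answer fails for partial classes, which model assumptions on the data such as a margin~\cite{AHHM}. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT} showed that large-margin half-spaces are privately learnable but not list replicable. They asked how the notions are related for partial classes, and whether a simple combinatorial dimension characterizes list replicability~\cite[Section 2.2, Problems 1 and 2]{BHHLT}. Moran, Shlimovich, and Yan~\cite{MSY} then showed that online learnability does not imply private learnability, either for partial classes or for total classes with infinitely many labels. List replicability, private learnability, and online learnability are therefore three different properties.

We show that they correspond to three versions of one online game. Examples arrive in batches, and the learner must keep a hypothesis that fits them while changing it rarely. The versions differ in what the hypothesis may depend on.
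\begin{center}
\begin{tabular}{l|c|l}
The hypothesis depends on & Changes on $T$ batches & Equivalent property\\ \hline
the sequence of examples & $O(1)$ & finite Littlestone dimension\\
the set of examples and a seed & $o(T)$ & private learnability\\
the set of examples & $O(1)$ & list replicability
\end{tabular}
\end{center}
The first row is classical. The other two are our main results.

The difficult direction starts from a statistical learner. Such a learner sees a bounded number of independent examples, may ignore rare ones, and promises nothing about how its outputs on distant distributions are related. From it we construct one rule that fits every realizable set, of any size, and seldom changes under adversarial insertions. Read backwards, the conclusion concerns exact unlearning~\cite{CY}. A class is list replicable precisely when it has a consistent rule whose model, retrained from scratch after each deletion, changes only a bounded number of times over any sequence of deletions.

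\subsection{Preliminaries}

The domain $\cX$ and label set $\cY$ are countable throughout, which avoids questions of measurability. A \emph{partial concept class} is a nonempty set $\cC\subseteq(\cY\cup\{\star\})^{\cX}$, where $\star$ means ``undefined''. It is \emph{total} if $\star$ never occurs, and \emph{binary} if $\cY=\{\pm1\}$. A \emph{hypothesis} is an element of $\cY^{\cX}$, which carries the product $\sigma$-algebra.

\paragraph{PAC learning.}
Let $\cK$ be the collection of finite sets $S\subseteq\cX\times\cY$ that agree with some concept of $\cC$. We call these sets \emph{realizable samples}, and write $\Delta(S)$ for the set of distributions on $S$. A distribution $\mu$ on $\cX\times\cY$ is \emph{realizable} if every finite subset of its support is in $\cK$. Put $\loss_\mu(h)=\mu\{(x,y):h(x)\ne y\}$. A \emph{learning rule} $\cA(s,r)$ maps a finite sequence $s$ of examples and a random seed $r$ to a hypothesis. Shared-randomness replicability and differentially private (DP) learnability are defined in Appendix~\ref{app}.

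\paragraph{List replicability.}
We use the definitions of~\cite{ABLMM,CMY}.

\begin{definition}
A rule is \emph{$(\epsilon,L)$-list replicable} if for each $\delta>0$ there is an $n$ with the following property. Every realizable $\mu$ has a list of at most $L$ hypotheses, each of loss at most $\epsilon$, that contains the output on $\bm s\sim\mu^n$ with probability at least $1-\delta$. The number $\LR(\cC)$ is the least $L$ attainable for every $\epsilon>0$, and $\cC$ is \emph{list replicable} if $\LR(\cC)<\infty$.

A rule using $n$ examples is \emph{$(\epsilon,\rho)$-globally stable} if every realizable $\mu$ has a hypothesis $h_\mu$ of loss at most $\epsilon$ that is output with probability at least $\rho$.
\end{definition}

\paragraph{Online learning and history independence.}
A \emph{chain with $T$ steps} is a sequence $S_0\subseteq\dots\subseteq S_T$ in $\cK$. A step may add any number of examples. A map $H:\cK\to\cY^{\cX}$ \emph{switches} at step $t$ if $H(S_t)\neq H(S_{t-1})$.

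\begin{definition}[Switching dimension]
A \emph{history-independent learner} is a map $H:\cK\to\cY^{\cX}$ such that $H(S)$ agrees with $S$ for every $S$. The \emph{switching dimension} $\sw(\cC)$ is the least $k$ for which some such map switches at most $k$ times on every chain. It is $\infty$ if there is no such $k$.
\end{definition}

The term ``history-independent'' comes from data structures~\cite{NT}. In inductive inference such learners are called set-driven, and switches are called mind changes~\cite{OSW}.

The Littlestone dimension $\ldim(\cC)$ is the optimal mistake bound of deterministic online learning~\cite{Lit,AHHM}. Each mistake of $H$ forces a switch, so $\ldim(\cC)\le\sw(\cC)$. If the hypothesis may depend on the order of arrival, then $\ldim(\cC)$ switches suffice: feed misclassified examples from the current sample to an optimal online learner until none remain.

\begin{remark}
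The dimension can be described without learners. We have $\sw(\cC)\le k$ if and only if there is a monotone colouring $\cK\to\{0,\dots,k\}$ such that no monochromatic path in the comparability graph of $\cK$ joins two samples that label a point differently. Given $H$, colour $S$ by the largest number of switches on a chain ending at $S$. Given a colouring, assign to each monochromatic component a hypothesis extending its union.
\end{remark}

\begin{definition}[Recourse]
A \emph{randomized history-independent learner} is a random map $\bH:\cK\to\cY^{\cX}$ such that
\[ \Pr[\bH(S)(x)\ne y]\le 1/3\qquad\text{for all } S\in\cK \text{ and } (x,y)\in S. \]
Its \emph{recourse} $R_{\bH}(T)$ is the supremum, over fixed chains with $T$ steps, of the expected number of switches.
\end{definition}

A \emph{majority vote} returns the label that has more than half of the weight, or a fixed default label if there is none. A vote among $m$ independent copies of $\bH$ multiplies the recourse by at most $m$. Hence $1/3$ may be replaced by any constant in $(0,1/2)$ at the cost of a constant factor.

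\paragraph{Large-margin half-spaces.}
For $\gamma\in(0,1)$, the class $\cH^d_\gamma$ has a concept $c_w$ for each $w\in\mathbb S^{d-1}$. It equals $\sgn\inp wx$ when $|\inp wx|\ge\gamma$ and is undefined otherwise. We take the domain to be a countable dense subset of $\mathbb S^{d-1}$, and write $\cH^\infty_\gamma$ for the disjoint union of these classes over $d$. This class is pure DP-learnable, has Littlestone dimension at most $\gamma^{-2}$, and is not list replicable~\cite[Corollary 2.2]{BHHLT}.

\section{Main theorems}

\begin{theorem}[Main theorem]\label{thm:list}
For every partial concept class $\cC$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cC$ is list replicable.
\item $\cC$ has an $(\epsilon,\rho)$-globally stable learner for some $\epsilon<1/2$ and $\rho>0$.
\item $\sw(\cC)<\infty$.
\end{enumerate}
Moreover, $\LR(\cC)\le\sw(\cC)+1$, and $\sw(\cC)$ is bounded by a function of $\rho$ and the sample size in~(b).
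\end{theorem}

The dependence on the sample size is necessary. Thresholds on a finite set have list replicability number at most $2$~\cite{CMY}, while their Littlestone dimension is unbounded.

\begin{theorem}[Randomized version]\label{thm:private}
For every partial concept class $\cC$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cC$ is DP-learnable.
\item $\cC$ is shared-randomness replicable.
\item Some randomized history-independent learner has $R_{\bH}(T)\le T/20$ for at least one $T\ge1$.
\item Some randomized history-independent learner has $R_{\bH}(T)=O(\sqrt T)$.
\end{enumerate}
\end{theorem}

The closest predecessor of Theorem~\ref{thm:list} is due to Zhang~\cite{Zha}. For finite total binary classes, he studies a \emph{conservative-label parameter} $q$ that satisfies $\LR\le q+1$ and is bounded in terms of $\ldim$. Our inequality $\LR\le\sw+1$ is in the same spirit. The main content of the theorem is the implication (b)$\Rightarrow$(c), in a setting where finite Littlestone dimension is not enough.

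In Theorem~\ref{thm:private}, the equivalence of (a) and (b) goes back to~\cite{GKM,BGH}, and our contribution is their equivalence with (c) and (d). Fioravanti et al.~\cite{FHM} proved that (a) implies finite Littlestone dimension, and the converse fails by~\cite{MSY}. For total binary classes, Dharangutte and Sanyal~\cite{DS} determine the private sample complexity through stability under deletion of a small fraction of the data. Their result is quantitatively sharp, whereas ours controls whole chains of arbitrarily large changes.

Both proofs rest on one observation. Consider a binary tree with distributions at its leaves, such that a stable learner has essentially disjoint outputs on any two sibling subtrees. A deep tree of this kind would give a stable algorithm for the interior point problem, so the depth is bounded. Now fix a set $Q$ of distributions. Any two of the deepest such trees over $Q$ share an output, since otherwise they could be joined into a deeper one. Their output sets therefore form an intersecting family, which has a canonical small hitting set that rarely changes as $Q$ grows. The distributions that this hitting set fails to fit support only shallower trees, and we recurse on them.

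\subsection{Applications}

\paragraph{Boosting global stability.}
Standard boosting combines more weak hypotheses as the target error decreases, so the resulting list grows. For total binary classes one avoids this by passing through the Littlestone dimension~\cite{ABLMM,CMY}. Theorem~\ref{thm:list} removes the growth for all classes.

\begin{corollary}
If $\cC$ has an $(\epsilon_0,L_0)$-list replicable learner for one $\epsilon_0<1/2$, then there is an $L$ such that $\cC$ has an $(\epsilon,L)$-list replicable learner for every $\epsilon>0$.
\end{corollary}
\begin{proof}
With $\delta=1/2$, the given learner is $(\epsilon_0,1/(2L_0))$-globally stable.
\end{proof}

\paragraph{A gap in the possible rates.}
By Theorem~\ref{thm:private}, either some learner has recourse $O(\sqrt T)$, or every learner has recourse above $T/20$ for every $T$. The square root cannot be improved.

\begin{theorem}\label{thm:margin}
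Fix $\gamma\in(0,1)$. Every $\cH^d_\gamma$ has a randomized history-independent learner with $R_{\bH}(T)\le\sqrt T/\gamma$. Conversely, there are $c_\gamma>0$ and $T_\gamma$ such that, for $d>T\ge T_\gamma$, every such learner has $R_{\bH}(T)\ge c_\gamma\sqrt T$. The lower bound already holds on a finite subset of the domain.
\end{theorem}

See Section~\ref{sec:margin} for the proof. In particular, $\sw(\cH^\infty_\gamma)=\infty$. Together with Theorem~\ref{thm:list}, this gives a proof without topology that $\cH^\infty_\gamma$ is not list replicable.

\paragraph{A new obstruction to list replicability.}
Large Littlestone dimension obstructs list replicability by forcing large samples. Borsuk--Ulam arguments obstruct it by forcing long lists at every sample size. The latter phenomenon is measured by the finitary number $\widetilde{\LR}(\cC)$ of~\cite{BHHLT}, the supremum of $\LR$ over restrictions to finite sets. A class can avoid both obstructions and still fail to be list replicable.

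\begin{theorem}
There is a pure DP-learnable binary partial class $\cC$ with $\ldim(\cC)=1$ and $\widetilde{\LR}(\cC)\le2$, but $\LR(\cC)=\infty$.
\end{theorem}
\begin{proof}
Let $\gamma=3/4$, and let $\cX$ be the domain of $\cH^\infty_\gamma$. For $c_w\in\cH^\infty_\gamma$ and $\tau\in\mathbb Z+\frac12$, define a concept on $\cX\times\mathbb Z$ by
\[ c_{w,\tau}(x,t)=\begin{cases}c_w(x)&\text{if } c_w(x)=\sgn(t-\tau),\\ \star&\text{otherwise.}\end{cases} \]
A learner may ignore $t$, so the resulting class $\cC$ is pure DP-learnable and $1\le\ldim(\cC)\le\gamma^{-2}<2$. Its sign-rank is at most $2$, and $\widetilde{\LR}$ is at most the sign-rank~\cite[Corollary 2.9]{BHHLT}.

Suppose that $\LR(\cC)<\infty$. By Theorem~\ref{thm:list}, some history-independent learner $H$ for $\cC$ switches at most $k$ times on every chain. By Theorem~\ref{thm:margin}, some finite restriction $\cC_0$ of $\cH^\infty_\gamma$ has $\sw(\cC_0)>k$. Let $\cK_0$ be its collection of realizable samples, and take $m>k|\cK_0|$. For $S\in\cK_0$ and integers $0\le i<j\le2^m$, let
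\[ S^{i,j}=\{((x,t),-1):(x,-1)\in S,\ 0\le t\le i\}\cup\{((x,t),+1):(x,+1)\in S,\ j\le t\le 2^m\}. \]
This sample is realizable by $\cC$. Put $H^{i,j}(S)=H(S^{i,j})$.

Start from $(i,j)=(0,2^m)$, and let $t$ denote the current midpoint. If one of the maps $H^{i,t}$, $H^{t,j}$ differs from $H^{i,j}$, move to the corresponding half and repeat. Each move causes a switch on one of $|\cK_0|$ chains. After fewer than $m$ moves we therefore have $H^{i,j}=H^{i,t}=H^{t,j}$. The hypothesis $x\mapsto H^{i,j}(S)(x,t)$ then fits the positive examples of $S$ by the first equality, and the negative ones by the second. This defines a history-independent learner for $\cC_0$ with at most $k$ switches, a contradiction.
\end{proof}

\paragraph{No dimension of shattering type.}
Like a chromatic number, $\sw$ is a minimum over colourings. A characterization by shattered patterns is impossible. In the spirit of~\cite{BHMSY}, call a parameter $\dim$ \emph{local} if for each $k$ there is an $m$ with the following property. Whenever $\dim(\cC)\ge k$, the concept-by-point matrix of $\cC$ has a submatrix of size at most $m\times m$ whose presence in any class forces $\dim\ge k$. The VC and Littlestone dimensions are local.

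\begin{corollary}
No local parameter is finite exactly on the list replicable binary partial classes.
\end{corollary}
\begin{proof}
Let $f(j,y)=y$ on $\mathbb N\times\{\pm1\}$, and let $\mathcal U$ consist of all restrictions of $f$ and $-f$. Then $\sw(\mathcal U)\le1$, and $\mathcal U$ contains every finite partial sign matrix that has a rank-one completion. Suppose that $\dim$ is such a parameter, and let $m$ correspond to $k=\dim(\mathcal U)+1$. Take $\gamma=\cos\phi$ with $0<\phi<\pi/(2m)$.

An entry $c_w(x)=y$ of $\cH^\infty_\gamma$ means that $w$ and $yx$ form an angle of at most $\phi$. In a submatrix of size at most $m\times m$, a cycle of defined entries with product $-1$ would put some $w$ within angle $2m\phi<\pi$ of $-w$. So all cycles have product $+1$, and the submatrix has a rank-one completion. Hence $\dim(\cH^\infty_\gamma)<k$, although $\cH^\infty_\gamma$ is not list replicable.
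\end{proof}

\paragraph{Disambiguations.}
Theorem~\ref{thm:list} cannot be obtained by completing the class to a total one. Consider the biclique construction of~\cite{AHHM,CHHH}. There are graphs of chromatic number $N^{\omega(1)}$ whose edges can be partitioned into $N$ bicliques~\cite{Goos}. For each biclique take the concept that is $+1$ on one side and $-1$ on the other, and form the disjoint union over these graphs.

Total extensions of the $N$ concepts properly colour the vertices by their label vectors. By the Sauer--Shelah lemma, every disambiguation therefore has infinite dual VC dimension, and hence infinite VC dimension. Yet $\sw\le2$. Output a constant until both labels have appeared, at which point the sample contains an edge and identifies the concept.

\subsection{Concluding remarks and open problems}

Our bounds on $\sw$, and on the constant in $O(\sqrt T)$, come from Ramsey's theorem and are very large. We make no claim of computational efficiency. The following questions remain.
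\begin{enumerate}
\item What is the best bound on $\sw$ in terms of the list size and sample size of a learner?
\item Is $\sw(\cH^d_\gamma)=\Theta_\gamma(d)$?
\item Which rates between $O(1)$ and $\Theta(\sqrt T)$ occur as the optimal recourse of a class?
\item Which version of the online game characterizes the classes that have a disambiguation of finite Littlestone dimension?
\end{enumerate}

\section{The rank of a family of distributions}\label{sec:rank}

The following definition covers the starting points of both main theorems.

\begin{definition}
Let $\epsilon<1/2$ and $\rho\in(0,1]$, and put $G_\mu=\{h:\loss_\mu(h)\le\epsilon\}$. A rule $\cA$ using $n$ examples is \emph{weakly stable} if there are measurable sets $E_\mu\subseteq G_\mu$, one for each finitely supported realizable $\mu$, such that one of the following holds.
\begin{enumerate}
\item[(R)] For all $\mu$ and independent $\bm s,\bm s'\sim\mu^n$, we have $\Pr[\cA(\bm s,\bm r)=\cA(\bm s',\bm r)\in E_\mu]\ge\rho$.
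\item[(P)] $\cA$ is $(1,\rho/(2n))$-differentially private, and $\Pr[\cA(\bm s,\bm r)\in E_\mu]\ge\rho$ for all $\mu$ and $\bm s\sim\mu^n$.
\end{enumerate}
\end{definition}

\subsection{Interior points}

We need a version of the interior point lower bound of~\cite{BNSV}. The proof uses the homogeneous sets of~\cite{ABLMM}.

\begin{lemma}\label{lem:interior}
For all $n$ and $\rho$ there is an $N$ such that no randomized map $\cB:[N]^n\to\mathbb Z$ has either of the following properties.
\begin{enumerate}
\item[(R$'$)] For each nonempty $I\subseteq[N]$, two runs on independent uniform inputs from $I^n$ can be coupled so that, with probability at least $3\rho/4$, their outputs are equal and lie in $[\min I,\max I]$.
\item[(P$'$)] $\cB$ is $(1,\rho/(2n))$-differentially private. For each nonempty $I\subseteq[N]$, its output on a uniform input from $I^n$ lies in $[\min I,\max I]$ with probability at least $3\rho/4$.
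\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=\rho/(16(n+1))$, and take an integer $M>48n^2/\rho$. Colour each $(s,y)\in[N]^n\times[N]$ by $\lfloor\Pr[\cB(s)<y]/\eta\rfloor$. Apply Ramsey's theorem once for each order type of an $(n+1)$-tuple, allowing equalities. For $N$ large in terms of $n$ and $\rho$, we obtain $i_1<\dots<i_{M+1}$ on which the colour of a tuple depends only on its order type.

Take $I=\{i_1,\dots,i_M\}$, and consider a run on $s=(i_{a_1},\dots,i_{a_n})\in I^n$. Put $J=j$ if $i_j\le\cB(s)<i_{j+1}$. Then $J$ is defined whenever the output is in $[\min I,\max I]$. Call the run \emph{exposed} if $J\in\{a_k-1,a_k\}$ for some $k$.

Suppose that $J$ is defined and the run is not exposed. Then $J$ and $J+1$ lie in one of the at most $n+1$ maximal intervals $[a,a']$ of $[M+1]\setminus\{a_1,\dots,a_n\}$, and so $i_a\le\cB(s)<i_{a'}$. The tuples $(s,i_a)$ and $(s,i_{a'})$ have the same order type, so for each interval this event has probability at most $\eta$. Hence
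\[ \Pr[J\text{ is defined and the run is not exposed}]\le\rho/16. \]

Under (R$'$), both runs are exposed with the same $J$ with probability at least $5\rho/8$. This requires $|a_k-a'_l|\le1$ for some entries of the two inputs, which has probability at most $3n^2/M<\rho/16$.

Under (P$'$), the run is exposed with probability at least $11\rho/16$. Resampling the $k$th entry and applying privacy gives $\Pr[J\in\{a_k-1,a_k\}]\le 2e/M+\rho/(2n)$. The sum over $k$ is less than $10\rho/16$. Both cases are contradictory.
\end{proof}

\subsection{Separated trees}

Fix a weakly stable rule $\cA$. It has countably many inputs, so one probability measure $\lambda$ on $\cY^{\cX}$ dominates all its output laws. All integrals over hypotheses are with respect to $\lambda$. Let $p_\mu$ be a density of the output on $\bm s\sim\mu^n$, multiplied by $\one_{E_\mu}$.

A \emph{tree of depth $D$} is a tuple $\ft=(\mu_v)_{v\in\{0,1\}^D}$ of distributions in a common $\Delta(S)$, where $S\in\cK$. Repetitions are allowed. For a nonempty set $U$ of leaves, put $\mu_U=|U|^{-1}\sum_{v\in U}\mu_v$, and define the pointwise maximum
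\[ m_\ft=\max_{U\ne\emptyset}p_{\mu_U}. \]
Write $\ft_u$ for the subtree at a node $u$. The tree is \emph{$\theta$-separated} if
\[ \int\min(m_{\ft_{u0}},m_{\ft_{u1}})\le\theta\qquad\text{for every internal node } u. \]

\begin{lemma}\label{lem:depth}
There are $D$ and $\theta>0$, depending only on $n$ and $\rho$, such that every $\theta$-separated tree has depth less than $D$.
\end{lemma}
\begin{proof}
Take $N$ from Lemma~\ref{lem:interior} and $\ell$ with $2^{1-\ell}\le\rho/8$. Put $D=\ell N$ and $\theta=\rho/(8D)$. Subtrees of separated trees are separated, so it suffices to rule out a separated tree $\ft$ of depth $D$.

For a hypothesis $h$, walk down from the root, moving from $u$ to the child $uj$ with the larger value of $m_{\ft_{uj}}(h)$. Break ties to the left, and call the endpoint $\leaf(h)$. Let $U$ be a nonempty set of leaves below a node $u$. If the walk leaves the path to $u$ at a node $u'$, then $p_{\mu_U}(h)\le\min(m_{\ft_{u'0}}(h),m_{\ft_{u'1}}(h))$. Summing over $u'$ gives
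\begin{equation}\label{eq:locate}
\int_{\{h\,:\,\leaf(h)\text{ is not below }u\}}p_{\mu_U}\le D\theta=\rho/8.
\end{equation}

Choose $\bm w\in\{0,1\}^D$ uniformly, and view it as $N$ blocks of $\ell$ bits. Let $\bm v_i$ be the leaf that copies the first $i-1$ blocks of $\bm w$, negates the next bit, and ends in zeros. These $N$ leaves are distinct. On input $(i_1,\dots,i_n)$, let $\cB$ draw independent examples $\bm z_k\sim\mu_{\bm v_{i_k}}$ and compute $\bm h=\cA(\bm z,\bm r)$. It returns the index of the first block on which $\leaf(\bm h)$ and $\bm w$ differ, or $N+1$ if there is none.

Fix $I$, and put $\bm U=\{\bm v_i:i\in I\}$. For a uniform input from $I^n$, the law of $\bm z$ given $\bm w$ is $\mu_{\bm U}^n$. All leaves in $\bm U$ begin with the first $\min I-1$ blocks of $\bm w$. Thus \eqref{eq:locate} gives
\[ \Pr[\bm h\in E_{\mu_{\bm U}}\text{ and }\cB<\min I]\le\rho/8. \]
The last $\ell-1$ bits in block $\max I$ of $\bm w$ are independent of $\bm h$, so $\Pr[\cB>\max I]\le2^{1-\ell}\le\rho/8$.

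If $\cA$ satisfies (R), then two runs of $\cB$ that share $\bm w$ and $\bm r$ satisfy (R$'$). If $\cA$ satisfies (P), then $\cB$ satisfies (P$'$), because each input entry affects only one example. Either conclusion contradicts Lemma~\ref{lem:interior}.
\end{proof}

Fix these $D$ and $\theta$, and put $b=2^{2^D}$. A \emph{family} is any subset $Q$ of some $\Delta(S)$ with $S\in\cK$. Its \emph{rank} is the largest depth of a $\theta$-separated tree with all leaf distributions in $Q$. We set $\rk(\emptyset)=-1$, so that $-1\le\rk(Q)<D$. A tree attaining the rank is a \emph{top tree} of $Q$.

\begin{lemma}\label{lem:top}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item Any two top trees $\ft,\ft'$ of $Q$, possibly equal, satisfy $\int\min(m_\ft,m_{\ft'})>\theta$.
\item If $Q\subseteq Q'$, then $\rk(Q)\le\rk(Q')$. If the ranks are equal, every top tree of $Q$ is a top tree of $Q'$.
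\item A top tree $\ft$ has at most $b$ nonempty sets $U$ of leaves, and $\int m_\ft\le b$. Each $E_{\mu_U}$ is contained in $\bigcup_vG_{\mu_v}$, so $m_\ft$ vanishes outside this union.
\end{enumerate}
\end{lemma}
\begin{proof}
If (i) failed, joining the two trees under a new root would give a deeper separated tree. Part (ii) and the bounds in (iii) are immediate. Finally, a hypothesis with loss at most $\epsilon$ on an average of distributions has loss at most $\epsilon$ on one of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:list}}

The implication (a)$\Rightarrow$(b) follows by taking $\epsilon=1/4$, $\delta=1/2$, and the likeliest member of the list. We prove (c)$\Rightarrow$(a) and then (b)$\Rightarrow$(c).

\subsection{From few switches to short lists}

We look for a scale at which doubling the sample does not cause a switch. Pigeonholing over scales is also used for Littlestone classes in~\cite{GGKM}.

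\begin{lemma}\label{lem:double}
Let $\bH:\cK\to\cY^{\cX}$ be a random map such that $\bH(S)$ errs on each example of $S$ with probability at most $\alpha$. Let $\mu$ be realizable, and draw $\bm z_1,\bm z_2,\ldots\sim\mu$ independently of each other and of $\bH$. Put
\[ \bS_j=\{\bm z_1,\dots,\bm z_{2^j}\},\qquad \bS'_j=\{\bm z_{2^j+1},\dots,\bm z_{2^{j+1}}\},\qquad q_j=\Pr[\bH(\bS_j)\ne\bH(\bS_{j+1})]. \]
Then
\[ \sum_{j=0}^{T-1}q_j\le R_{\bH}(T),\qquad \Pr[\bH(\bS_j)\neq\bH(\bS'_j)]\le2q_j,\qquad \mathbb E\loss_\mu(\bH(\bS_j))\le q_j+\alpha. \]
\end{lemma}
\begin{proof}
The sets $\bS_j$ form a chain independent of $\bH$, which gives the first bound. The second follows because $\bS_{j+1}=\bS_j\cup\bS'_j$ is symmetric in its two halves. For the third, use $\bm z_{2^j+1}$ as a test example. If $\bH(\bS_j)$ errs on it, then either $\bH$ switches or $\bH(\bS_{j+1})$ errs on it too.
\end{proof}

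Suppose that $H$ is a deterministic history-independent learner with at most $k$ switches. Given $n\ge2$ examples, let $T=\lfloor\log_2n\rfloor$, choose $\bm J\in\{0,\dots,T-1\}$ uniformly, and output $H(\bS_{\bm J})$.

Fix $\epsilon,\delta>0$ and a realizable $\mu$. Put $\xi=\min\{\epsilon/2,\ \delta/4,\ 1/(4(k+2))\}$, and call $j<T$ \emph{good} if $q_j\le\xi$. By Lemma~\ref{lem:double} with $\alpha=0$, at most $k/\xi$ indices are not good. For good $j$, two independent copies of $H(\bS_j)$ agree with probability at least $1-2\xi$. Some value $g_j$ therefore has probability at least $1-2\xi\ge1/2$, and the third bound of the lemma gives $\loss_\mu(g_j)\le2\xi\le\epsilon$.

There are at most $k+1$ distinct hypotheses $g_j$. Otherwise, choose $k+2$ good indices with distinct values. With probability at least $1-2\xi(k+2)>0$, all these values occur on the same chain, which forces $k+1$ switches.

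The output lies outside this list with probability at most $2\xi+k/(\xi T)$. This is at most $\delta$ for large $n$, uniformly in $\mu$. Hence $\LR(\cC)\le k+1$.

\subsection{From global stability to few switches}

Let $\cA$ be $(\epsilon,\rho)$-globally stable with $\epsilon<1/2$. By Cauchy--Schwarz over the seed, it satisfies (R) with $E_\mu=\{h_\mu\}$ and parameter $\rho^2$. We use the rank and the constants $D,b$ that Section~\ref{sec:rank} provides for this rule. Fix linear orders on hypotheses and on finite sets of hypotheses.

Say that a map on families has \emph{at most $a$ phases} if every finite increasing sequence in its domain can be cut into at most $a$ intervals on which the map is constant.

\begin{lemma}\label{lem:kernel}
There is a map $Q\mapsto K(Q)$, with at most $a=(D+1)b^{b+1}$ phases, whose values are sets of at most $b$ hypotheses, such that for nonempty $Q$ the family
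\[ Q^-=\{\mu\in Q:K(Q)\cap G_\mu=\emptyset\} \]
has smaller rank than $Q$.
\end{lemma}
\begin{proof}
Put $K(\emptyset)=\emptyset$. For a top tree $\ft$ of a nonempty $Q$, let $\Lambda(\ft)=\{h_{\mu_U}:U\ne\emptyset\}$. This set has at most $b$ elements, and $m_\ft$ vanishes outside it. By Lemma~\ref{lem:top}(i), any two such sets intersect. Each of them is thus a hitting set for all of them, so the minimum size $\tau(Q)$ of a hitting set is at most $b$.

There are at most $b^{\tau(Q)}$ minimum hitting sets, by the branching argument of Erd\H os and Lov\'asz~\cite{EL}. For every set $P$ of size less than $\tau(Q)$, designate some $\Lambda(\ft)$ that $P$ misses. Each minimum hitting set can be built from $\emptyset$ in $\tau(Q)$ steps, each adding an element of the currently designated set. Let $K(Q)$ be the first minimum hitting set in our order.

Consider an increasing sequence of families. The rank is nondecreasing. While it is constant, the collection of top trees grows, so $\tau$ is nondecreasing. While both are constant, the collection of minimum hitting sets shrinks, so its first member only moves forward among at most $b^b$ candidates. This gives at most $a$ phases.

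Finally, suppose that $\rk(Q^-)=\rk(Q)$. A top tree $\ft$ of $Q^-$ is then a top tree of $Q$, so $K(Q)$ meets $\Lambda(\ft)$. By Lemma~\ref{lem:top}(iii), $K(Q)$ meets $G_{\mu_v}$ for some leaf $v$. This contradicts $\mu_v\in Q^-$.
\end{proof}

Define $L(\emptyset)=\emptyset$ and, recursively, $L(Q)=K(Q)\cup L(Q^-)$. Then $|L(Q)|\le Db$, and $L(Q)$ meets $G_\mu$ for every $\mu\in Q$. On an interval where $K$ is constant, the families $Q^-$ are increasing. By induction, $L$ has at most $a^{r+1}$ phases on families of rank at most $r$, and hence at most $a^D$ phases in all.

Let $S\in\cK$ be nonempty. Every distribution on $S$ has a hypothesis of loss at most $\epsilon$ in $L(\Delta(S))$. By the minimax theorem, some distribution on $L(\Delta(S))$ errs on each example of $S$ with probability at most $\epsilon<1/2$. Its weighted majority vote agrees with $S$.

A weighted vote on a fixed list is determined by the sublists of weight above $1/2$. The list $L(\Delta(S))$ therefore gives at most $2^{2^{Db}}$ votes. Let $H(S)$ be the first of them that agrees with $S$, and choose $H(\emptyset)$ arbitrarily. While $S$ grows and the list stays constant, $H(S)$ only moves forward in our order. Therefore
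\[ \sw(\cC)\le a^D\,2^{2^{Db}}, \]
which depends only on $n$ and $\rho$. \qed

\section{Proof of Theorem~\ref{thm:private}}

\subsection{Reduction to weakly stable learners}

Clearly (d) implies (c), and Appendix~\ref{app} recalls why (b) implies (a). A learner as in (a) satisfies (P) for large $n$, with $\epsilon=1/4$, $\rho=1/2$, and $E_\mu=G_\mu$.

Given $\bH$ and $T$, consider the rule that outputs $\bH(\bS_{\bm J})$. Its seed consists of $\bH$ and a uniform $\bm J\in\{0,\dots,T-1\}$. Put $\xi=R_{\bH}(T)/T$. By Lemma~\ref{lem:double}, two runs with the same seed disagree with probability at most $2\xi$, and the expected loss is at most $\xi+\alpha$.

Under (d), voting and a large $T$ make $\alpha$ and $\xi$ arbitrarily small, so Markov's inequality gives (b). Under (c), the expected loss is at most $23/60$, so the loss exceeds $\epsilon=23/50$ with probability at most $5/6$. The rule then satisfies (R) with $E_\mu=G_\mu$ and $\rho=1-\frac56-\frac1{10}=\frac1{15}$.

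It remains to deduce (d) from a weakly stable rule. Fix one, along with the notation of Section~\ref{sec:rank}. Unmarked norms and inner products are those of $L^2(\lambda)$. We use the inequalities
\[ \norm{g-g'}^2\le\norm{g^2-g'^2}_1\le\norm{g-g'}\,(\norm g+\norm{g'})\qquad(g,g'\ge0). \]
Also, if $y,y'$ are the minimum-norm points of closed convex sets $C\subseteq C'$ in a Hilbert space, then $\inp{y'}{y-y'}\ge0$, and so
\begin{equation}\label{eq:pyth}
\norm{y-y'}^2\le\norm y^2-\norm{y'}^2.
\end{equation}

\subsection{Slowly changing priors}

We replace hitting sets by minimum-norm points. For nonempty $Q$, let $y(Q)$ be the minimum-norm point in the closed convex hull of $\{\sqrt{m_\ft}:\ft\text{ is a top tree of }Q\}$. Put $y(\emptyset)=0$. Then $y(Q)\ge0$ and $\norm{y(Q)}^2\le b$. Define
\[ \kappa=\theta/b,\qquad Q[y,a]=\{\mu\in Q:\norm{y\one_{G_\mu}}<a\}. \]

\begin{lemma}\label{lem:drop}
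If $Q\neq\emptyset$, then $\rk(Q[y(Q),\kappa])<\rk(Q)$.
\end{lemma}
\begin{proof}
Otherwise some top tree $\ft$ of $Q$ has all its leaf distributions in $Q[y(Q),\kappa]$. By Lemma~\ref{lem:top}(i), $\inp{\sqrt{m_{\ft'}}}{\sqrt{m_\ft}}\ge\theta$ for every top tree $\ft'$. This inequality passes to the closed convex hull. Lemma~\ref{lem:top}(iii) and Cauchy--Schwarz now give the contradiction
\[ \theta\le\inp{y(Q)}{\sqrt{m_\ft}}\le\sqrt b\,\Big(\sum_v\norm{y(Q)\one_{G_{\mu_v}}}^2\Big)^{1/2}<b\kappa=\theta.\qedhere \]
\end{proof}

Call a map $\pi$ from families to $L^1(\lambda)$ \emph{$(k,\delta)$-steady} if every sequence $Q_0\subseteq\dots\subseteq Q_T$ in its domain satisfies
\[ \sum_{t=1}^T\norm{\pi(Q_t)-\pi(Q_{t-1})}_1\le k+\delta T. \]
A small change in $y$ can move distributions both into and out of $Q[y,a]$. We handle this by averaging over $a$. It is essential that the two mass bounds below do not depend on $\delta$.

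\begin{lemma}\label{lem:prior}
For $-1\le r<D$ and $\delta>0$, there are $k$ and a $(k,\delta)$-steady map $\pi$ on the families of rank at most $r$ such that
\[ \pi(Q)\ge0,\qquad\int\pi(Q)\le(r+1)b,\qquad\int_{G_\mu}\pi(Q)\ge\kappa^2/16\quad\text{for all }\mu\in Q. \]
\end{lemma}
\begin{proof}
For $r=-1$, take $\pi=0$. Let $r\ge0$ and $\delta'=\delta/9$, and take a $(k',\delta')$-steady map $\pi'$ for $r-1$. Choose a positive integer $N\ge2k'/\delta'$, and put
\[ a_j=\frac\kappa4\Big(1+\frac jN\Big)\quad(0\le j\le N),\qquad\zeta=\min\Big\{\frac{\kappa}{4N},\frac{\delta'}{2\sqrt b}\Big\}. \]
By Lemma~\ref{lem:drop}, we may define
\[ \pi(Q)=y(Q)^2+\frac1N\sum_{j=1}^N\pi'\big(Q[y(Q),a_j]\big). \]
The total mass is at most $b+rb$. Let $\mu\in Q$. If $\norm{y(Q)\one_{G_\mu}}\ge\kappa/4$, the first term gives $G_\mu$ the required mass. Otherwise $\mu$ belongs to every $Q[y(Q),a_j]$, and the second term does.

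\emph{Freezing the centre.} Suppose that $\norm{y_0}^2\le b$ and $\norm{y(Q)-y_0}\le\zeta$. Put $A_j=Q[y_0,a_j]$ and $B_j=Q[y(Q),a_j]$. Since $\zeta\le a_j-a_{j-1}$, we have $A_{j-1}\subseteq B_j$ and $B_{j-1}\subseteq A_j$. In particular, $A_0,\dots,A_{N-1}$ have rank at most $r-1$, and we may define
\[ \pi_{y_0}(Q)=y_0^2+\frac1N\sum_{j=0}^{N-1}\pi'(A_j). \]
Apply the steadiness of $\pi'$ to the two sequences
\[ A_0\subseteq B_1\subseteq A_2\subseteq B_3\subseteq\cdots\qquad\text{and}\qquad A_1\subseteq B_2\subseteq A_3\subseteq B_4\subseteq\cdots, \]
each stopped at its last term $B_j$ with $j\le N$. This gives $\sum_{j=1}^N\norm{\pi'(B_j)-\pi'(A_{j-1})}_1\le2k'+2\delta'N$. Consequently,
\begin{equation}\label{eq:freeze}
\norm{\pi(Q)-\pi_{y_0}(Q)}_1\le2\sqrt b\,\zeta+2k'/N+2\delta'\le4\delta'.
\end{equation}

\emph{Steadiness.} Cut $Q_0\subseteq\dots\subseteq Q_T$ greedily into intervals. Start a new interval when the rank changes, or when $y(Q_t)$ is farther than $\zeta$ from its value $y_0$ at the start of the current interval. By Lemma~\ref{lem:top}(ii) and \eqref{eq:pyth}, $\norm y^2$ drops by more than $\zeta^2$ between consecutive starts of equal rank. So there are at most $M=(D+1)(1+b/\zeta^2)$ intervals.

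Within an interval with $\ell$ steps, each sequence $Q_t[y_0,a_j]$ is increasing in $t$. The total movement of $\pi_{y_0}(Q_t)$ is therefore at most $k'+\delta'\ell$. By \eqref{eq:freeze}, that of $\pi(Q_t)$ is at most $k'+9\delta'\ell=k'+\delta\ell$. A step between intervals costs at most $2Db$. Thus $k=M(k'+2Db)$ suffices.
\end{proof}

\subsection{From priors to a learner}

We next reweight the prior so that it has an advantage on every example. For $z=(x,y)$, let $\sigma_z(h)$ be $1$ if $h(x)=y$ and $-1$ otherwise. Put
\[ \beta=Db,\qquad c=(1-2\epsilon)^2\kappa^2/64,\qquad\eta=c/(8\beta). \]
Until the last paragraph of this section, all samples are nonempty.

\begin{lemma}\label{lem:jumps}
There are an integer $T_0$ and probability densities $P_S$ such that $\int P_S\sigma_z\ge8\eta$ for all $z\in S$, and every chain with $T_0$ steps has a step with $\norm{\sqrt{P_{S_t}}-\sqrt{P_{S_{t-1}}}}\le\eta$.
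\end{lemma}
\begin{proof}
Take $\pi$ and $k$ from Lemma~\ref{lem:prior}, with $r=D-1$ and a value of $\delta$ to be chosen. Put $u_S=\sqrt{\pi(\Delta(S))}$, so that $\norm{u_S}^2\le\beta$. On the cone of nonnegative $g\in L^2(\lambda)$, consider
\[ \Psi_S(g)=\min_{z\in S}\inp g{u_S\sigma_z}-\norm g^2. \]
This function is continuous, bounded above, and strongly concave. It has a unique maximizer $g_S$, and its maximum $\Phi(S)$ satisfies
\begin{equation}\label{eq:concave}
\Phi(S)-\Psi_S(g)\ge\norm{g-g_S}^2\qquad\text{for all } g\ge0.
\end{equation}
Sion's minimax theorem~\cite{Sion} exchanges minimum and supremum for a continuous convex--concave function on a product of convex sets, one of them compact. It gives
\[ \Phi(S)=\min_{\mu\in\Delta(S)}\ \sup_{g\ge0}\Big(\inp g{u_S(1-2\loss_\mu)}-\norm g^2\Big)\ge c, \]
where the inequality follows by taking $g=\frac12(1-2\epsilon)u_S\one_{G_\mu}$. Thus, for $z\in S$,
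\[ c+\norm{g_S}^2\le\inp{g_S}{u_S\sigma_z}\le\inp{g_S}{u_S}\le\sqrt\beta\,\norm{g_S}. \]
It follows that $\norm{g_S}\le\sqrt\beta$, and that $\Phi(S)$ and $\inp{g_S}{u_S}$ lie in $[c,\beta]$. The density $P_S=g_Su_S/\inp{g_S}{u_S}$ therefore satisfies $\int P_S\sigma_z\ge c/\beta=8\eta$.

For $S\subseteq S'$ we have $\Psi_S(g_{S'})\ge\Phi(S')-\sqrt\beta\norm{u_S-u_{S'}}$. By \eqref{eq:concave} and the bounds just obtained,
\begin{align*}
\norm{g_S-g_{S'}}^2&\le\Phi(S)-\Phi(S')+\sqrt\beta\,\norm{u_S-u_{S'}},\\
\norm{P_S-P_{S'}}_1&\le\frac2c\norm{g_Su_S-g_{S'}u_{S'}}_1\le\frac{2\sqrt\beta}c\big(\norm{g_S-g_{S'}}+\norm{u_S-u_{S'}}\big).
\end{align*}
On a chain with $T$ steps, steadiness and Cauchy--Schwarz bound the average of $\norm{u_{S_t}-u_{S_{t-1}}}$ by $\omega=(\delta+k/T)^{1/2}$. The terms involving $\Phi$ telescope, so
\[ \frac1T\sum_{t=1}^T\norm{P_{S_t}-P_{S_{t-1}}}_1\le\frac{2\sqrt\beta}c\Big(\big(\beta/T+\sqrt\beta\,\omega\big)^{1/2}+\omega\Big). \]
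The constants $c,\beta,\eta$ do not depend on $\delta$. Choosing $\delta$ small and then $T=T_0$ large makes the right side at most $\eta^2$, which proves the lemma.
\end{proof}

A final smoothing step upgrades this qualitative statement to the rate $\sqrt T$.

\begin{lemma}\label{lem:smooth}
There are probability densities $\widehat P_S$ with $\norm{\widehat P_S-P_S}_1\le4\eta$ such that, on every chain,
\[ \sum_{t=1}^T\norm{\widehat P_{S_t}-\widehat P_{S_{t-1}}}_1\le6\sqrt{5T_0T}. \]
\end{lemma}
\begin{proof}
Put $v_S=\sqrt{P_S}$. Call a chain \emph{jumping} if $v$ moves by more than $\eta$ at each of its steps. Let $d(S)$ be the largest number of steps in a jumping chain of subsets of $S$, so that $0\le d(S)<T_0$. Let $F(S)$ be the set of last members of the chains attaining $d(S)$. Each $W\in F(S)$ has $\norm{v_W-v_S}\le\eta$, since otherwise we could append $S$ to its chain. Let $w_S$ be the minimum-norm point of the convex hull of $\{v_W:W\in F(S)\}$. Then $\norm{w_S-v_S}\le\eta$ and $1-\eta\le\norm{w_S}\le1$.

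Along any chain, $d$ is nondecreasing, and $F$ grows while $d$ is constant. By \eqref{eq:pyth}, the steps within one value of $d$ contribute at most $1$ to $\sum_t\norm{w_{S_t}-w_{S_{t-1}}}^2$. Each step that changes $d$ contributes at most $4$. The whole sum is thus at most $5T_0$.

Put $\widehat w_S=w_S/\norm{w_S}$ and $\widehat P_S=\widehat w_S^{\,2}$. We have $\norm{\widehat w_S-v_S}\le2\eta$, which gives the first assertion. Since $\eta\le1/8$, we also have $\norm{\widehat w_S-\widehat w_{S'}}\le3\norm{w_S-w_{S'}}$, and hence $\norm{\widehat P_S-\widehat P_{S'}}_1\le6\norm{w_S-w_{S'}}$. Cauchy--Schwarz finishes the proof.
\end{proof}

We sample from all the $\widehat P_S$ at once by Poisson correlated sampling~\cite{AS}. Take a Poisson process of points $(h,a,t)\in\cY^{\cX}\times\mathbb R_+\times\mathbb R_+$ whose intensity is the product of $\lambda$ and two Lebesgue measures. Let $\bH(S)$ be the first coordinate of the point with least $t$ among those with $a\le\widehat P_S(h)$. Then $\bH(S)$ has density $\widehat P_S$. Two samples select the same point with probability $\int\min(\widehat P_S,\widehat P_{S'})\big/\int\max(\widehat P_S,\widehat P_{S'})$, so
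\begin{equation}\label{eq:couple}
\Pr[\bH(S)\ne\bH(S')]\le\norm{\widehat P_S-\widehat P_{S'}}_1.
\end{equation}

Choose $\bH(\emptyset)$ arbitrarily. The recourse is at most $1+6\sqrt{5T_0T}$. For $z\in S$ we have $\int\widehat P_S\sigma_z\ge4\eta$, so $\bH(S)$ errs on $z$ with probability at most $\frac12-2\eta$. A vote among $O(\eta^{-2})$ independent copies proves (d). \qed

\section{Recourse of large-margin half-spaces}\label{sec:margin}

This section contains the proof of Theorem~\ref{thm:margin}. Norms are now Euclidean.

\paragraph{The upper bound.}
Let $w_S$ be the hard-SVM solution, that is, the minimum-norm vector with $y\inp{w}{x}\ge1$ for all $(x,y)\in S$. Then $\norm{w_S}\le1/\gamma$. By \eqref{eq:pyth}, every chain has $\sum_t\norm{w_{S_t}-w_{S_{t-1}}}^2\le\gamma^{-2}$.

Draw $\bm g_S\sim N(w_S,I)$ by correlated sampling, and output the half-space with normal $\bm g_S$. It errs on each example of $S$ with probability at most $\Pr[N(0,1)\le-1]<1/3$. By Pinsker's inequality, the densities of $N(w,I)$ and $N(w',I)$ are at $L^1$ distance at most $\norm{w-w'}$. Now \eqref{eq:couple} and Cauchy--Schwarz give recourse at most $\sqrt T/\gamma$.

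\paragraph{The lower bound.}
Put $\eta=(1-\gamma)/4$, $\gamma'=\gamma+2\eta$, and $s=\sqrt{(1-\gamma'^2)/T}$. Let $\cX_0$ be a finite $\eta$-net of the sphere inside the domain, and let $\bH$ be a learner for the restriction to $\cX_0$.

For a subspace $V$ and a vector $v\in V$ with $0<\norm v\le1$, let $S(V,v)$ consist of the examples $(x,y)\in\cX_0\times\{\pm1\}$ such that $y\inp wx\ge\gamma$ for every $w$ in the unit ball whose projection to $V$ is $v$. This sample is realized by $v/\norm v$. Write $\bH(V,v)$ for $\bH(S(V,v))$.

Choose a uniformly random orthonormal tuple $e_0,\dots,e_T$, independently of $\bH$, and put
\[ V_t=\operatorname{span}(e_0,\dots,e_t),\qquad v_t=\gamma'e_0+s(e_1+\dots+e_t). \]
Then $\gamma'\le\norm{v_t}\le1$, and the samples $S(V_t,v_t)$ form a chain. If $p_t$ is the probability of a switch at step $t$, then $\sum_tp_t\le R_{\bH}(T)$.

Fix $t\ge1$, and put $u_0=v_t$ and $u_1=v_t-2se_t$. Negating $e_t$ preserves the law of the tuple and fixes $(V_{t-1},v_{t-1})$. Hence
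\[ \Pr[\bH(V_t,u_0)\ne\bH(V_t,u_1)]\le2p_t. \]
The angle $\phi$ between $u_0$ and $u_1$ satisfies $\sin(\phi/2)=s/\norm{v_t}$. Thus $\phi\ge2s$, and $\phi\le\eta$ once $T$ is large in terms of $\gamma$.

Continue rotating by $\phi$ in the plane of $u_0$ and $u_1$ to obtain $u_2,\dots,u_m$, where $m=\lfloor\pi/\phi\rfloor$. The triples $(V_t,u_i,u_{i+1})$ have $O(d)$-invariant laws on the same orbit, so they are identically distributed. Therefore
\[ \Pr[\bH(V_t,u_0)\ne\bH(V_t,u_m)]\le2mp_t. \]

Choose $x\in\cX_0$ within distance $\eta$ of $u_0/\norm{u_0}$. If $w$ is in the unit ball and projects to $u_0$, then $\inp wx\ge\gamma'-\eta\ge\gamma$. If it projects to $u_m$, then $\norm{u_0+u_m}\le\phi\le\eta$ gives $\inp wx\le-\gamma'+2\eta=-\gamma$. The samples $S(V_t,u_0)$ and $S(V_t,u_m)$ thus give $x$ opposite labels, and their hypotheses differ with probability at least $1/3$. It follows that $p_t\ge1/(6m)\ge s/(3\pi)$. Summing over $t$,
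\[ R_{\bH}(T)\ge\frac{\sqrt{1-\gamma'^2}}{3\pi}\sqrt T, \]
as required. \qed

\begin{thebibliography}{BHMSY19}\small
\bibitem[ABL+22]{ABLMM} N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran, \emph{Private and online learnability are equivalent}, J. ACM 69(4), 2022.
\bibitem[AHHM21]{AHHM} N. Alon, S. Hanneke, R. Holzman, and S. Moran, \emph{A theory of PAC learnability of partial concept classes}, FOCS 2021.
\bibitem[AS19]{AS} O. Angel and Y. Spinka, \emph{Pairwise optimal coupling of multiple random variables}, arXiv preprint, 2019.
\bibitem[BHMSY19]{BHMSY} S. Ben-David, P. Hrube\v s, S. Moran, A. Shpilka, and A. Yehudayoff, \emph{Learnability can be undecidable}, Nature Machine Intelligence 1, 2019.
\bibitem[BHH+25]{BHHLT} A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak, \emph{Borsuk-Ulam and replicable learning of large-margin halfspaces}, arXiv:2503.15294.
\bibitem[BGH+23]{BGH} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, \emph{Stability is stable: connections between replicability, privacy, and adaptive generalization}, STOC 2023.
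\bibitem[BNSV15]{BNSV} M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, \emph{Differentially private release and learning of threshold functions}, FOCS 2015.
\bibitem[CY15]{CY} Y. Cao and J. Yang, \emph{Towards making systems forget with machine unlearning}, IEEE Symposium on Security and Privacy, 2015.
\bibitem[CMY23]{CMY} Z. Chase, S. Moran, and A. Yehudayoff, \emph{Replicability and stability in learning}, FOCS 2023.
\bibitem[CHHH23]{CHHH} T.-M. Cheung, H. Hatami, P. Hatami, and K. Hosseini, \emph{Online learning and disambiguations of partial concept classes}, ICALP 2023.
\bibitem[DS27]{DS} P. Dharangutte and A. Sanyal, \emph{The sample complexity of private PAC learning}, arXiv:2612.50950.
\bibitem[EL75]{EL} P. Erd\H os and L. Lov\'asz, \emph{Problems and results on 3-chromatic hypergraphs and some related questions}, Infinite and Finite Sets, 1975.
\bibitem[FHM+24]{FHM} S. Fioravanti, S. Hanneke, S. Moran, H. Schefler, and I. Tsubari, \emph{Ramsey theorems for trees and a general `private learning implies online learning' theorem}, FOCS 2024.
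\bibitem[GGKM21]{GGKM} B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, \emph{Sample-efficient proper PAC learning with approximate differential privacy}, STOC 2021.
\bibitem[GKM21]{GKM} B. Ghazi, R. Kumar, and P. Manurangsi, \emph{User-level differentially private learning via correlated sampling}, NeurIPS 2021.
\bibitem[G\"o\"o15]{Goos} M. G\"o\"os, \emph{Lower bounds for clique vs.\ independent set}, FOCS 2015.
\bibitem[Lit88]{Lit} N. Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning 2, 1988.
\bibitem[MSY26]{MSY} S. Moran, A. Shlimovich, and C. Yan, \emph{Separating online and private learnability using random graphs}, arXiv:2612.36889.
\bibitem[NT01]{NT} M. Naor and V. Teague, \emph{Anti-persistence: history independent data structures}, STOC 2001.
\bibitem[OSW86]{OSW} D. Osherson, M. Stob, and S. Weinstein, \emph{Systems That Learn}, MIT Press, 1986.
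\bibitem[Sio58]{Sion} M. Sion, \emph{On general minimax theorems}, Pacific J. Math. 8, 1958.
\bibitem[Zha26]{Zha} G. Zhang, \emph{Sharp logarithmic-product bounds for list replicability of sign matrices}, arXiv:2611.10408.
\end{thebibliography}

\appendix
\section{Shared randomness and privacy}\label{app}

\begin{definition}
A class is \emph{shared-randomness replicable} if for all $\epsilon,\delta>0$ there are a rule $\cA$ and a sample size $n$ such that, for every realizable $\mu$ and independent $\bm s,\bm s'\sim\mu^n$,
\[ \Pr[\loss_\mu(\cA(\bm s,\bm r))>\epsilon]\le\delta\qquad\text{and}\qquad\Pr[\cA(\bm s,\bm r)\ne\cA(\bm s',\bm r)]\le\delta. \]
\end{definition}

\begin{definition}
A randomized map $\cA$ is \emph{$(a,\delta)$-differentially private} if
\[ \Pr[\cA(s)\in E]\le e^a\Pr[\cA(s')\in E]+\delta \]
for all measurable $E$ and all inputs $s,s'$ that differ in one entry. A class is \emph{DP-learnable} if it has a rule with two properties. On inputs of length $n$, the rule is $(0.1,\delta(n))$-differentially private with $\delta(n)=n^{-\omega(1)}$. As $n\to\infty$, its loss tends to $0$ in probability, uniformly over realizable distributions. The class is \emph{pure} DP-learnable if one can take $\delta(n)=0$.
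\end{definition}

For completeness, we include the reduction of~\cite{GKM}.

\begin{lemma}
Every shared-randomness replicable class is DP-learnable.
\end{lemma}
\begin{proof}
Let $\cA_i$ be a replicable rule with $\epsilon=\delta=1/i$ and sample size $n_i$. Given $n$ examples, take the largest $i\le n$ with $n_i\le\sqrt n$, and output a default hypothesis if there is none. Run $\cA_i$ with one seed on $m=\lfloor\sqrt n\rfloor$ disjoint batches. Let $h$ be the most frequent output, with ties broken in a fixed order, and let $N$ be its multiplicity. Release $h$ if $N$ plus Laplace noise of scale $10$ exceeds $3m/4$, and release the default otherwise.

Fix the seed and two neighbouring inputs. Their values of $N$ differ by at most one. If they give the same $h$, the probabilities of each outcome differ by a factor of at most $e^{0.1}$. Otherwise both have $N\le m/2+1$, and both return the default except with probability $e^{-\Omega(m)}$. This proves privacy.

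By Markov's inequality, with probability at least $1-8/i$, at least $7m/8$ batches give the same output as the first. That output has loss at most $1/i$ with probability at least $1-1/i$. When both events occur, it is released except with probability $e^{-\Omega(m)}$. Since $i\to\infty$ as $n\to\infty$, the rule learns the class.
\end{proof}

\end{document}
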